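# A Short Proof of Bounded Expected Delay in Arithmetic Coding of Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the number of further letters that an infinite-precision binary arithmetic encoder must read before a given source sequence can be decoded. For a finite-alphabet memoryless source with largest letter probability $\alpha<1$, Shayevitz, Zamir and Feder proved that this delay exceeds $d$ with probability at most $4\alpha^d(1+d\log(1/\alpha))$, and deduced that its expectation is bounded uniformly in the sequence. We give a short proof of their theorem, with 2 in place of 4. It rests on one inequality, which shows that the source intervals that leave the decoder waiting approach the edges of the current interval geometrically. For the same sources, the result improves the modified Gallager bound at every $\alpha$. The argument also covers coders designed for the wrong positive letter probabilities, and recovers the known sufficient condition for sources with memory.

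## I. Introduction

Elias' arithmetic code [1] represents a growing source sequence by a shrinking subinterval of $[0,1)$, and transmits a bit as soon as all points of that subinterval agree on it. Source intervals are seldom aligned with binary ones, so the decoder lags behind the encoder. The lag can be unlimited: for a uniform ternary source, no bit is sent as long as the source has emitted only its middle letter. One therefore asks for bounds on its distribution and its mean.

Let $D$ be the delay, measured in source letters, for a memoryless source whose letter probabilities have maximum $\alpha<1$ and minimum $\beta>0$. With logarithms to base 2, Gallager [2] showed that
$$
\mathbb E(D)\le \frac{\log(8e^2/\beta)}{\log(1/\alpha)},
$$
and Savari and Gallager [3] extended the analysis to channels with costs. Shayevitz, Zamir and Feder [4] removed the dependence on $\beta$, obtaining the *modified Gallager bound*
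$$
\mathbb E(D)\le 1+\frac{\log(8e^2)}{\log(1/\alpha)}. \tag{1}
$$
Their main result [4, Theorem 1] is that, whatever sequence has been encoded so far,
$$
\Pr(D>d)\le 4\alpha^d\bigl(1+d\log(1/\alpha)\bigr),\qquad
\mathbb E(D)\le 1+\frac{4\alpha\bigl(1-\alpha+\log(1/\alpha)\bigr)}{(1-\alpha)^2}. \tag{2}
$$
In later work with Meron [5, Corollary 2], they lowered the tail bound to $2\alpha^d(1+\kappa+d\log(1/\alpha))$, where $\kappa\approx1.41$.

The proofs in [4] and [5], the only earlier proofs of (2) known to us, follow the same plan. A possibly infinite set of "forbidden points" is constructed recursively and is shown to characterize failure to decode. The points at least $\delta$ away from the edges of the current interval are counted using binary expansions. The probabilities of hitting a point and of hitting an edge region are then estimated separately, and $\delta$ is optimized.

In Theorem 1 (Section III) we prove (2) with both factors 4 replaced by 2. The construction, the characterization and the count are replaced by the single inequality (6) below, which compares two source intervals directly. The hitting estimates are not needed, since only whole source intervals are counted.

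The remaining sections contain by-products. Corollary 1 (Section IV) improves (1) for every $\alpha<1$. Theorem 2 (Section V) bounds the delay of a memoryless source under a coder built from any positive letter probabilities. Theorem 3 (Section VI) recovers the condition of [4] for sources with memory.

Several ingredients come from [4]: the decoding criterion (3), the use of the midpoint of the encoder's binary interval, and the separate treatment of the regions near the edges. The geometric accumulation at the edges, familiar from the Whitney decomposition of an interval, is also implicit in their count of forbidden points. Our contribution is the direct derivation of it. Counting unresolved intervals is likewise standard in the analysis of the Han–Hoshi interval algorithm [6]; see the proof of [7, Theorem 4]. No result of these papers is used in our proofs.

## II. Arithmetic Coding in Brief

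Let the source be memoryless over $\mathcal X=\{0,\dots,K-1\}$, $K\ge2$, with positive letter probabilities $p_k$, and put $\alpha=\max_k p_k<1$. All intervals are half-open, of the form $[s,t)$ with $s<t$.

The empty sequence has the *source interval* $[0,1)$. The source interval $\mathcal I(x^n)$ is cut into $K$ consecutive pieces of relative lengths $p_0,\dots,p_{K-1}$, and these are the source intervals of the one-letter extensions of $x^n$. Hence $|\mathcal I(x^n)|=\Pr(x^n)$, and the extensions of $x^n$ by $d$ letters partition $\mathcal I(x^n)$.

A *binary interval* is an interval $[i2^{-k},(i+1)2^{-k})$ with integers $k\ge0$ and $0\le i<2^k$. It is named by a string of $k$ bits. For an interval $C\subseteq[0,1)$, let $\mathcal J(C)$ be the smallest binary interval containing $C$.

After reading $x^N$, the encoder has sent the name of $\mathcal J(\mathcal I(x^N))$. The decoder has then produced the longest sequence whose source interval contains this binary interval. Thus $x^n$ has been decoded after $d$ further letters exactly when
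$$
\mathcal J\bigl(\mathcal I(x^{n+d})\bigr)\subseteq\mathcal I(x^n). \tag{3}
$$
The *delay* $D$ of $x^n$ is the least $d\ge0$ for which (3) holds, or $\infty$ if there is none. The left side of (3) can only shrink as $d$ grows, so $D>d$ if and only if (3) fails at $d$. Throughout, $x^n$ is fixed, and probabilities and expectations are conditioned on it.

## III. Memoryless Source

The following theorem implies both inequalities in (2).

**Theorem 1.** *For the memoryless source and coder of Section II, every sequence $x^n$ and every integer $d\ge0$,*
$$
\Pr(D>d)\le 2\alpha^d\bigl(1+d\log(1/\alpha)\bigr). \tag{4}
$$
*Consequently,*
$$
\mathbb E(D)\le 1+\frac{2\alpha\bigl(1-\alpha+\log(1/\alpha)\bigr)}{(1-\alpha)^2}. \tag{5}
$$

The idea is to walk from the center of $\mathcal I(x^n)$ toward one of its edges, stopping once in each source interval that violates (3). The distance to the edge at least halves from one stop to the next. The first $j$ of these intervals have probability at most $\alpha^d$ each, and all the rest fit in a fraction $2^{-j}$ of $\mathcal I(x^n)$.

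To state this precisely, let an interval $I=[a,b)\subseteq[0,1)$ be partitioned into finitely many intervals, called *cells*. Say that a cell $C$ is *blocked* if $\mathcal J(C)\not\subseteq I$.

**Lemma 1.** *For every integer $j\ge0$, one can set aside at most $2j$ blocked cells so that the remaining blocked cells have total length at most $2\cdot2^{-j}|I|$.*

*Proof.* The case $j=0$ is trivial, so let $j\ge1$. For a blocked cell $C$, write $\mathcal J(C)=[m-r,m+r)$ and call $m$ its *pivot*. Then $r$ is a power of 2, and $m$ is an integer multiple of $r$. Since neither half of $\mathcal J(C)$ contains $C$, we have $m\in C$. Since $\mathcal J(C)\not\subseteq I$, we have $r>\min(m-a,\,b-m)$.

Consider the blocked cells with $m\le(a+b)/2$. Each of them has $r>m-a$. If $m<m'$ are the pivots of two such cells, then both are multiples of $\min(r,r')$, and therefore
$$
m'-m\ \ge\ \min(r,r')\ >\ m-a. \tag{6}
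$$
That is, $m-a<(m'-a)/2$. List these cells from right to left, and set aside the first $j$ (or all of them, if there are fewer). The first pivot is within $|I|/2$ of $a$, so the $j$-th is within $2^{-j}|I|$ of $a$. All later cells lie between $a$ and the $j$-th pivot, so their total length is at most $2^{-j}|I|$.

The blocked cells with $m>(a+b)/2$ are handled in the same way, listing them from left to right and measuring distances to $b$. ∎

*Proof of Theorem 1.* Take $I=\mathcal I(x^n)$, and let the cells be the source intervals of the extensions of $x^n$ by $d$ letters. A cell $C$ occurs with probability $|C|/|I|\le\varepsilon$, where $\varepsilon=\alpha^d$. By (3), $D>d$ exactly when the cell that occurs is blocked. Lemma 1 gives
$$
\Pr(D>d)\le 2\bigl(j\varepsilon+2^{-j}\bigr)
$$
for every integer $j\ge0$. Choose $j$ so that $\log(1/\varepsilon)=j+t$ with $0\le t<1$. Convexity gives $2^t\le1+t$, and so
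$$
j\varepsilon+2^{-j}=\varepsilon\,(j+2^t)\le\varepsilon\bigl(1+\log(1/\varepsilon)\bigr). \tag{7}
$$
This proves (4). Finally,
$$
\mathbb E(D)=\sum_{d\ge0}\Pr(D>d)\le 1+2\sum_{d\ge1}\alpha^d\bigl(1+d\log(1/\alpha)\bigr)
=1+\frac{2\alpha}{1-\alpha}+\frac{2\alpha\log(1/\alpha)}{(1-\alpha)^2},
$$
which is (5). ∎

## IV. Sharpening the Earlier Bounds

A refinement of the expectation bound in (2) is stated without proof in [4, Theorem 2]. It too follows from Theorem 1. For any integer $d_1\ge0$, bound $\Pr(D>d)$ by 1 when $d\le d_1$, and by (4) when $d>d_1$. Summing gives
$$
\mathbb E(D)\le 1+d_1+\frac{2\alpha^{d_1+1}}{1-\alpha}
+\frac{2\alpha^{d_1+1}\bigl(d_1(1-\alpha)+1\bigr)\log(1/\alpha)}{(1-\alpha)^2}.
$$
The bound in [4] is this expression for a particular $d_1$, with the last term doubled.

That bound is reported in [4] to be better than (1) only for $\alpha$ below about $0.71$. The tail bound (4) is strong enough to improve (1) everywhere.

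**Corollary 1.** *Under the assumptions of Theorem 1,*
$$
\mathbb E(D)\le 1+\frac{c}{\log(1/\alpha)},\qquad c=3+\log e+\tfrac14(\log e)^2<4.97.
$$

*Proof.* Put $\lambda=\log(1/\alpha)$. Let $g(s)=1$ for $0\le s\le3$, and $g(s)=2^{1-s}(1+s)$ for $s\ge3$. The function $g$ is non-increasing, and $\Pr(D>d)\le g(d\lambda)$ by (4). Hence
$$
\mathbb E(D)\le1+\sum_{d\ge1}g(d\lambda)\le 1+\frac1\lambda\int_0^\infty g(s)\,ds .
$$
The integral equals $3+\frac14\int_0^\infty2^{-u}(4+u)\,du=c$. ∎

The corresponding constant in (1) is $\log(8e^2)\approx5.89$.

## V. Mismatched Coder

Lemma 1 makes no reference to probabilities, so it also applies when the interval lengths do not match the source.

**Theorem 2.** *Let the source be as in Section II, and let the encoder and decoder both build their intervals from positive letter probabilities $q_0,\dots,q_{K-1}$. Put $\nu=\max_k p_k/q_k$. Then for every $x^n$ and every integer $d\ge0$,*
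$$
\Pr(D>d)\le2\alpha^d\bigl(1+d\log(\nu/\alpha)\bigr).
$$
*In particular, $\mathbb E(D)$ is bounded uniformly in $x^n$.*

*Proof.* Define $I$ and the cells as in the proof of Theorem 1, now using $q$. The probability of a cell $C$ is at most $\alpha^d$, and is also at most $\nu^d|C|/|I|$. In Lemma 1, use the first estimate for the cells set aside and the second for the remaining ones. With $\varepsilon=(\alpha/\nu)^d$, this gives
$$
\Pr(D>d)\le 2j\alpha^d+2\nu^d2^{-j}=2\nu^d\bigl(j\varepsilon+2^{-j}\bigr).
$$
Since $\nu\ge1$, we have $\varepsilon\le1$, and (7) yields the stated bound. It is summable over $d$ because $\alpha<1$. ∎

For comparison, [5, Theorem 1] gives the bound
$$
2\alpha^d\bigl(\kappa+d\log(\nu/\alpha)\bigr)+2\bigl(\nu\max_kq_k\bigr)^d,
$$
and a finite expected delay is deduced there when $\nu\max_kq_k<1$. For a given $x^n$ in the setting of Theorem 2, both the last term and this condition are unnecessary.

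## VI. Sources with Memory

Now let the source be any process over a finite alphabet. The coder cuts each source interval according to the true conditional probabilities of the next letter, and letters of conditional probability zero receive no interval. Following [4], define
$$
\gamma(d)=\sup\ \Pr\bigl(X_{n+1}\cdots X_{n+d}=u\mid X^n=x^n\bigr),
$$
where the supremum is over all $n$, all $x^n$ of positive probability, and all $u\in\mathcal X^d$.

**Theorem 3.** *For this source and coder, every $x^n$ of positive probability and every integer $d\ge0$,*
$$
\Pr(D>d)\le2\gamma(d)\bigl(1+\log(1/\gamma(d))\bigr).
$$
*If $\gamma(d)=O(d^{-1-\eta})$ for some $\eta>0$, then $\mathbb E(D)$ is bounded uniformly in $x^n$.*

*Proof.* The proof of (4) used only that each cell $C$ has probability $|C|/|I|\le\varepsilon$, with $0<\varepsilon\le1$. Here this holds with $\varepsilon=\gamma(d)$. The function $\varepsilon(1+\log(1/\varepsilon))$ is increasing near zero, so under the decay assumption the tail bound is $O(d^{-1-\eta}\log d)$. This is summable and does not depend on $x^n$. ∎

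The second assertion is the sufficient condition of [4, Theorem 3].

## VII. Summary

The delay theorem of [4] for finite-alphabet memoryless sources was derived, with smaller constants, from a lower bound on the distance between two dyadic midpoints. The resulting tail bound improves the modified Gallager bound for all $\alpha<1$. The same lemma gives a bounded expected delay for these sources under any positive mismatched letter probabilities, and for matched coding of sources with memory when $\gamma(d)=O(d^{-1-\eta})$ for some $\eta>0$.

Theorem 1 uses only the largest letter probability and holds for the worst history. We have not determined the best constant in Corollary 1, or how much can be gained by averaging over histories.

## References

[1] F. Jelinek, *Probabilistic Information Theory*. New York: McGraw-Hill, 1968.

[2] R. G. Gallager, unpublished lecture notes, as cited in [4].

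[3] S. A. Savari and R. G. Gallager, "Arithmetic coding for finite-state noiseless channels," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[4] O. Shayevitz, R. Zamir, and M. Feder, "Bounded expected delay in arithmetic coding," in *Proc. IEEE Int. Symp. Inform. Theory*, 2006. arXiv:cs/0604106.

[5] O. Shayevitz, E. Meron, M. Feder, and R. Zamir, "Delay and redundancy in lossless source coding," *IEEE Trans. Inform. Theory*, vol. 60, 2014. arXiv:1012.4225.

[6] T. S. Han and M. Hoshi, "Interval algorithm for random number generation," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[7] S. Watanabe and T. S. Han, "Interval algorithm for random number generation: Information spectrum approach," 2019. arXiv:1904.09782.
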